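\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gt}{\tilde G}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ran}{\mathrm{Ran}}

\title{The Masked Matrix Separation Problem:\\ The Sharp Incoherence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a low rank matrix $L_0$ and a sparse matrix $S_0$ from $L_0+HS_0$, with $H$ known, by minimizing a weighted sum of the nuclear norm and the $\ell_1$ norm. Chen and Wang proved exact recovery when the mask $H$ has restricted infinity norm constant $\delta<1/3$ and an incoherence product $\mu\xi$ is below $(1-3\delta)/6$. We find the exact threshold for every $\delta>0$. Recovery holds whenever $\delta<1/2$ and
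\[
\mu\xi\le\tfrac12\Big(\sqrt{(1-\delta)(5-9\delta)}-(1-\delta)\Big),
\]
and neither bound can be relaxed. As $\delta\to0$ the threshold tends to $(\sqrt5-1)/2$, compared with the earlier $1/6$. Under the same condition, recovery is stable with respect to noise.
\end{abstract}

\section{Introduction}

Robust principal component analysis splits a data matrix into a low rank part and a sparse part \cite{C11, CLMW11}. If the sparse part is only seen through a known matrix $H\in\R^{m\times p}$, called the \emph{mask}, then the data have the form
\begin{equation}\label{equ:r}
M_0=L_0+HS_0,
\end{equation}
with $L_0\in\R^{m\times n}$ of low rank and $S_0\in\R^{p\times n}$ sparse. The usual estimator solves, for some $\gamma>0$, the convex program
\begin{equation}\label{equ:p}
\min_{S,L}\ \gamma\|S\|_1+\|L\|_*\quad\text{subject to }L+HS=M_0.
\end{equation}

Chen and Wang \cite{CW25} analyze \eqref{equ:p} through three numbers, recalled in Section \ref{sec:pre}. The restricted infinity norm constant $\delta$ measures how far $H^TH$ is from the identity on the support of $S_0$. The numbers $\mu_H(S_0)$ and $\xi_H(L_0)$ measure how well each component can imitate the other. Their main result \cite[Theorem 2.7]{CW25} says that \eqref{equ:p} returns $(S_0,L_0)$ for a suitable $\gamma$ if
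\begin{equation}\label{equ:old}
\delta<\frac13\quad\text{and}\quad\mu_H(S_0)\xi_H(L_0)<\frac{1-3\delta}{6}.
\end{equation}
In this paper we determine, for each $\delta>0$, the largest bound on $\mu_H(S_0)\xi_H(L_0)$ for which this conclusion is true.

\subsection{Applications}
The model \eqref{equ:r} covers network anomaly detection, where $H$ is a routing matrix \cite{MMG13}, and target localization in hyperspectral images, where $H$ holds known spectra \cite{RLRH20}. When $H$ is a convolution, it describes electrodermal activity signals \cite{CW25, gms26} and blurred videos with a static background \cite{CD25}. Such masks rarely have orthogonal columns, so it matters how a guarantee depends on $\delta$.

\subsection{Related Work and Contributions}
For $H=I$, the quantities $\mu,\xi$ and the condition $\mu\xi<1/6$ are due to Chandrasekaran et al.\ \cite{C11}. The papers \cite{HKZ11, CJSC13} use other deterministic parameters, which allow denser $S_0$ when $H=I$, and \cite{CLMW11} treats random supports. For general $H$, the program \eqref{equ:p} was studied by Mardani, Mateos and Giannakis \cite{MMG13} and by Rambhatla et al.\ \cite{RLRH20}. Their conditions are of a different type and involve the rank, the total support size, and restricted isometry or frame bounds. The closest work is \cite{CW25}, whose definitions we use. Chen and Deen \cite{CD25} carry \eqref{equ:old} over to a preconditioned program, and \cite{gms26} gives a guarantee tailored to electrodermal activity. We are not aware of an earlier improvement of \eqref{equ:old} for general masks, or of examples that limit how far it can be improved.

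For $0\le\delta\le1/2$, let
\begin{equation}\label{equ:f}
f(\delta):=\frac{\sqrt{(1-\delta)(5-9\delta)}-(1-\delta)}{2}.
\end{equation}
This is the nonnegative root $\rho$ of $\rho+\rho^2/(1-\delta)=1-2\delta$. We prove the following.
\begin{itemize}
\item If $0<\delta<1/2$ and $\mu_H(S_0)\xi_H(L_0)\le f(\delta)$, then \eqref{equ:p} recovers $(S_0,L_0)$ for every $\gamma$ in an explicit interval (Theorem \ref{thm:main}).
\item If $f(\delta)$ is replaced by any larger number, there are instances where \eqref{equ:p} fails for every $\gamma$. If $\delta\ge1/2$, no positive bound is sufficient (Theorem \ref{thm:sharp}).
\item Under the condition of Theorem \ref{thm:main}, the program is stable under perturbations of both components (Corollary \ref{cor:noise}). Noise was left as future work in \cite{CW25}.
\end{itemize}
The two bounds compare as follows.
\begin{center}
\begin{tabular}{c|ccccc}
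$\delta$ & $0^+$ & $0.1$ & $0.2$ & $0.3$ & $0.4$\\\hline
$(1-3\delta)/6$ & $0.167$ & $0.117$ & $0.067$ & $0.017$ & none\\
$f(\delta)$ & $0.618$ & $0.510$ & $0.400$ & $0.284$ & $0.158$
\end{tabular}
\end{center}
Sharpness refers to the program \eqref{equ:p} and to conditions stated in terms of $\delta$ and $\mu\xi$. For $\delta=0$, our result gives recovery when $\mu\xi<(\sqrt5-1)/2$, and we make no claim of optimality in that case.

The proofs in \cite{C11, CW25} construct a dual certificate. We instead estimate feasible perturbations directly, as in null space arguments from compressed sensing \cite{CDD09}. The main new tool is a lower bound on a nuclear norm, Proposition \ref{pro:key}.

\section{Main Results}
\subsection{Notations and Preliminaries}\label{sec:pre}

For a matrix $A$, the norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, while $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and nuclear norms. The inner product is $\langle A,B\rangle=\tr(A^TB)$. We write $e_j$ for the coordinate vectors, $A_J$ for the submatrix formed by the columns in $J$, and $[t]_+=\max\{t,0\}$.

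Let $\Omega=\Omega(S_0)$ be the space of $p\times n$ matrices that vanish wherever $S_0$ does. Let $L_0=U\Sigma V^T$ be a reduced SVD, and put $P_U=UU^T$ and $P_V=VV^T$. The tangent space $\Tc=\Tc(L_0)$ consists of the matrices $P_UX+YP_V$, and
\[
P_{\Tc^\perp}(Y)=(I-P_U)Y(I-P_V).
\]
The subgradients of the nuclear norm at $L_0$ are the matrices $UV^T+W$ with $W\in\Tc^\perp$ and $\|W\|\le1$ \cite{W92}. Optimizing over $W$ gives
\begin{equation}\label{equ:sub}
\|L_0-Y\|_*\ge\|L_0\|_*+\|P_{\Tc^\perp}(Y)\|_*-|\langle UV^T,Y\rangle|\quad\text{for all }Y.
\end{equation}

\begin{definition}[\cite{CW25}]
A matrix $G\in\R^{m\times p}$ has the \emph{$S_0$-$\delta$-restricted infinity norm property} ($S_0$-$\delta$-RINP) if
\begin{equation}\label{equ:rinp}
\|(I-G^TG)A\|_\infty\le\delta\|A\|_\infty\quad\text{for all }A\in\Omega(S_0).
\end{equation}
The incoherence parameters are
\[
\mu_G(S_0):=\max_{A\in\Omega(S_0),\ \|A\|_\infty\le1}\|GA\|,\qquad
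\xi_G(L_0):=\max_{B\in\Tc(L_0),\ \|B\|\le1}\|G^TB\|_\infty.
\]
\end{definition}

In this section the mask is called $G$, so \eqref{equ:p} is understood with $H=G$. Masks that satisfy \eqref{equ:rinp} only after a column scaling are treated in Section \ref{sec:scaled}.

Every $B\in\Tc$ equals $P_UB+(I-P_U)BP_V$. As in \cite[Section 3.1]{CW25}, this implies
\begin{equation}\label{equ:inc}
\xi_G(L_0)\le\inc(L_0,G):=\max_i\Big(\|P_UGe_i\|_2+\|Ge_i\|_2\max_j\|P_Ve_j\|_2\Big).
\end{equation}
Finally, we fix the constants
\[
x_0=\frac{\sqrt5-1}{2}=0.61803\ldots,\qquad w_0=\sqrt{x_0}=\sqrt{1-x_0^2}=0.78615\ldots,
\]
and note that $x_0^2<0.382$.

\subsection{Separable Conditions}\label{sec:sep}

In view of \eqref{equ:sub}, we need a good lower bound on $\|P_{\Tc^\perp}(Y)\|_*$. The factor $I-P_U$ acts on each column separately, so the difficulty lies in $I-P_V$, which mixes the columns. We deal with it first. The following elementary inequality is proved in the Appendix.

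\begin{lemma}\label{lem:scalar}
Let $0\le b\le s\le x_0$, $c=\sqrt{1-b^2}$ and $w=\sqrt{1-s^2}$. Put $\kappa=w^2/2+1.4s^2$ and $C_1=2.8-1.496\,w/c$. If $t,\zeta\ge0$ and $s^2t^2+\zeta^2\ge b^2$, then
\begin{equation}\label{equ:scalar}
w^2t+\kappa(1-t^2)\le\zeta+C_1\Big[c^2-c\sqrt{s^2t^2+\zeta^2-b^2}\Big]_+.
\end{equation}
\end{lemma}

With $b,s,c,w$ as in this lemma, define
\begin{equation}\label{equ:C}
C=C(b,s):=\begin{cases}1/c,&\text{if }c\le1-s^2/2,\\ 2.8-1.496\,w/c,&\text{otherwise.}\end{cases}
\end{equation}
Since $w_0\le w\le c\le1$, we have $1\le C\le1.624$.

\begin{proposition}\label{pro:key}
Let $0\le b\le s\le x_0$, and let $P$ be an orthogonal projection of $\R^n$ with $\|Pe_j\|_2\le b$ for all $j$. Let $X,Y\in\R^{m\times n}$ with $\|X\|\le1$. Suppose that for every $j$,
\begin{equation}\label{equ:keyhyp}
\omega_j:=\langle Xe_j,Ye_j\rangle\ge0\quad\text{and}\quad b^2\|Ye_j\|_2^2\le s^2\omega_j^2+\zeta_j^2,
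\end{equation}
where $\zeta_j\ge0$. Then
\begin{equation}\label{equ:key}
(1-s^2)\sum_j\omega_j\le C\,\|Y(I-P)\|_*+\sum_j\zeta_j.
\end{equation}
\end{proposition}

\begin{proof}
Let $R=Y(I-P)$ and $b_j=\|Pe_j\|_2$. The $j$th entry of $(I-P)e_j$ is $1-b_j^2\ge c^2$. Its other entries have Euclidean norm $b_j(1-b_j^2)^{1/2}$, which is at most $bc$ because $b_j\le b<1/\sqrt2$. So every $h\in\R^n$ with $h_j\ge0$ and $\|h\|_2\le\|Ye_j\|_2$ satisfies
\begin{equation}\label{equ:h}
\langle h,(I-P)e_j\rangle\ge c^2h_j-bc\sqrt{\|h\|_2^2-h_j^2}
\ge c^2h_j-c\sqrt{s^2\omega_j^2+\zeta_j^2-b^2h_j^2},
\end{equation}
and both radicands are nonnegative.

\emph{Case 1: $c\le1-s^2/2$.} Let $\nu=\sqrt{s^2-b^2}$. Then $c^2-\nu^2=1-s^2$, and the case assumption is equivalent to $c+\nu\le1$. Apply \eqref{equ:h} to $h=X^TYe_j$, for which $h_j=\omega_j$, and sum over $j$:
\[
\|R\|_*\ge\langle X,R\rangle=\sum_j\langle X^TYe_j,(I-P)e_j\rangle\ge c(c-\nu)\sum_j\omega_j-c\sum_j\zeta_j.
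\]
Multiplying by $(c+\nu)/c$ and using $c+\nu\le1$ gives \eqref{equ:key}.

\emph{Case 2: $c>1-s^2/2$.} Take the polar decomposition $Y=OZ$, where $Z=(Y^TY)^{1/2}=O^TY$ and $\|O\|\le1$. Let $z_j=Z_{jj}\ge0$. By Cauchy--Schwarz,
\[
\omega_j^2=\langle Z^{1/2}O^TXe_j,Z^{1/2}e_j\rangle^2\le z_j\|Z^{1/2}O^TXe_j\|_2^2.
\]
In particular $\omega_j=0$ whenever $z_j=0$, and
\begin{equation}\label{equ:budget}
\sum_{j:\,z_j>0}\frac{\omega_j^2}{z_j}\le\|Z^{1/2}O^TX\|_F^2\le\|Z^{1/2}\|_F^2=\sum_jz_j.
\end{equation}
Let $r_j$ be the $j$th diagonal entry of $Z(I-P)=O^TR$. Then
\begin{equation}\label{equ:rj}
\sum_j|r_j|\le\|O^TR\|_*\le\|R\|_*.
\end{equation}
Since $\|Ze_j\|_2=\|Ye_j\|_2$, we may apply \eqref{equ:h} to $h=Ze_j$ and get
\[
r_j\ge c^2z_j-c\sqrt{s^2\omega_j^2+\zeta_j^2-b^2z_j^2}.
\]
For $z_j>0$, use Lemma \ref{lem:scalar} with $t=\omega_j/z_j$ and $\zeta=\zeta_j/z_j$, and multiply by $z_j$:
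\[
(1-s^2)\omega_j+\kappa\Big(z_j-\frac{\omega_j^2}{z_j}\Big)\le\zeta_j+C|r_j|.
\]
Now sum over these $j$. The terms containing $\kappa$ have a nonnegative sum by \eqref{equ:budget}, so \eqref{equ:key} follows from \eqref{equ:rj}.
\end{proof}

We return to the separation problem. For the next three lemmas, assume that $S_0\ne0$, that $G$ has the $S_0$-$\delta$-RINP with $0<\delta<1/2$, and that $\mu_G(S_0)\xi_G(L_0)\le f(\delta)$. We normalize the mask by setting
\[
\Gt=\frac{G}{\sqrt{1-\delta}},\qquad g_i=\Gt e_i,\qquad \mu=\mu_{\Gt}(S_0),\qquad\xi=\xi_{\Gt}(L_0),
\]
and we put
\[
x=\mu\xi=\frac{\mu_G(S_0)\xi_G(L_0)}{1-\delta},\qquad\eta=\frac{\delta}{1-\delta}\in(0,1).
\]
By the quadratic equation for $f(\delta)$, the assumed bound is equivalent to
\begin{equation}\label{equ:cond}
\eta+x+x^2\le1.
\end{equation}
In particular $x\le x_0$.

\begin{lemma}\label{lem:rinp}
Let $J\ne\emptyset$ be the support of a column of $S_0$. Then
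\begin{itemize}
\item[(a)] $\Gt_J^T\Gt_J\succeq I$, and $\|\Gt_J^T\Gt_Jv\|_1\ge\|v\|_1$ for all $v$;
\item[(b)] $\|\Gt_J^Tg_i\|_1\le\eta$ for $i\notin J$;
\item[(c)] $\|g_i\|_2\ge1$ for $i\in J$, and $|J|\le\mu^2$. In particular $\mu\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Testing \eqref{equ:rinp} on sign patterns in that one column gives $\sum_{k\in J}|(I-G^TG)_{ik}|\le\delta$ for every $i$. For $i\notin J$ this is (b). For $i\in J$ it implies
\[
\|g_i\|_2^2-\sum_{k\in J\setminus\{i\}}|\langle g_i,g_k\rangle|\ge1.
\]
Thus the symmetric matrix $\Gt_J^T\Gt_J$ is diagonally dominant with margin $1$. Gershgorin's theorem and the triangle inequality give (a), and $\|g_i\|_2\ge1$ follows as well. Finally, the average of $\|\Gt_Jv\|_2^2$ over $v\in\{\pm1\}^J$ is $\sum_{i\in J}\|g_i\|_2^2\ge|J|$, and each term in this average is at most $\mu^2$.
\end{proof}

As $\xi=x/\mu\le x_0$, we can write $\xi=\sin\theta$ with $0\le\theta<\pi/4$. The next lemma shows how the angle $\theta$ is shared between the column space and the row space of $L_0$.

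\begin{lemma}\label{lem:angle}
Let $b=\max_j\|P_Ve_j\|_2=\sin\beta$ with $\beta\in[0,\pi/2]$, and let $c=\cos\beta$. Then $\beta\le\theta$, and
\begin{align}
c\|P_Ug_i\|_2+b\|(I-P_U)g_i\|_2&\le\xi&&\text{for every }i,\label{equ:all}\\
\|P_Ug_i\|_2&\le a:=\sin(\theta-\beta)&&\text{if row $i$ of $S_0$ is nonzero.}\label{equ:on}
\end{align}
\end{lemma}
\begin{proof}
Let $j$ attain the maximum in the definition of $b$. Write
\[
e_j=bv+cv',\qquad g_i=\|P_Ug_i\|_2\,u+\|(I-P_U)g_i\|_2\,u',
\]
where $v\in\ran(V)$, $v'\perp\ran(V)$, $u\in\ran(U)$ and $u'\perp\ran(U)$. Each of these four vectors has norm one, or is zero if its coefficient is zero. The matrices
\[
uv'^T+u'v^T,\qquad ue_j^T,\qquad g_iv^T/\|g_i\|_2\quad(\text{if }g_i\ne0)
\]
lie in $\Tc$ and have spectral norm at most $1$. Evaluating $g_i^TBe_j\le\xi$ on them gives, in turn, \eqref{equ:all}, $\|P_Ug_i\|_2\le\xi$ and $b\|g_i\|_2\le\xi$.

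If row $i$ of $S_0$ is nonzero, then $\|g_i\|_2\ge1$. Hence $\beta\le\theta$, and $\|P_Ug_i\|_2=\sin\alpha_i$ for some $\alpha_i\in[0,\theta]$. Also $\|(I-P_U)g_i\|_2\ge\cos\alpha_i$, so \eqref{equ:all} gives $\sin(\alpha_i+\beta)\le\sin\theta$. Since $\alpha_i+\beta\le2\theta<\pi/2$, we conclude that $\alpha_i\le\theta-\beta$.
\end{proof}

Put $\bar a=\mu a$ and $\bar b=\mu b$. The identity $\sin^2\theta=a^2+b^2+2ab\cos\theta$ gives
\begin{equation}\label{equ:cos}
x^2=\bar a^2+\bar b^2+2\bar a\bar b\cos\theta.
\end{equation}
We will apply Proposition \ref{pro:key} with
\begin{equation}\label{equ:s}
s=\frac{\bar b}{\sqrt{1-\bar a^2}},\qquad w=\sqrt{1-s^2},\qquad\text{so that}\quad w^2(1-\bar a^2)=1-\bar a^2-\bar b^2.
\end{equation}
This is allowed because $b\le s\le x\le x_0$. Indeed, $\mu\ge1$, and $\bar b^2+x^2\bar a^2\le x^2$ by \eqref{equ:cos}. We need two bounds on the resulting constant, which are also proved in the Appendix.

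\begin{lemma}\label{lem:const}
The constant $C=C(b,s)$ satisfies
\[
\text{\rm(i)}\ \ C\le2\mu\cos\theta,\qquad\qquad\text{\rm(ii)}\ \ Cb+w^2\bar a\le c.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $M_0=L_0+GS_0$, where $G$ has the $S_0$-$\delta$-RINP with $0<\delta<1/2$. Suppose that
\begin{equation}\label{equ:main}
\mu_G(S_0)\xi_G(L_0)\le f(\delta)=\frac{\sqrt{(1-\delta)(5-9\delta)}-(1-\delta)}{2}.
\end{equation}
Then there are $0\le\gamma_-<\gamma_+$ such that, for every $\gamma\in(\gamma_-,\gamma_+)$ and every pair $(S,L)$ with $L+GS=M_0$,
\begin{equation}\label{equ:growth}
\gamma\|S\|_1+\|L\|_*\ge\gamma\|S_0\|_1+\|L_0\|_*+\min\{\gamma-\gamma_-,\gamma_+-\gamma\}\,\|S-S_0\|_1.
\end{equation}
In particular, $(S_0,L_0)$ is the unique minimizer of \eqref{equ:p} for these $\gamma$.
\end{theorem}

\begin{proof}
Write $S=S_0+N$ and $L=L_0-GN$, and let $\sigma=\|P_\Omega N\|_1$ and $\lambda=\|P_{\Omega^\perp}N\|_1$. We have $\|S\|_1\ge\|S_0\|_1-\sigma+\lambda$. By \eqref{equ:sub}, it is enough to find $0\le\gamma_-<\gamma_+$, independent of $N$, such that
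\begin{equation}\label{equ:nsp}
\|P_{\Tc^\perp}(GN)\|_*-|\langle UV^T,GN\rangle|\ge\gamma_+\sigma-\gamma_-\lambda.
\end{equation}
The objective then increases by at least $(\gamma_+-\gamma)\sigma+(\gamma-\gamma_-)\lambda$, which gives \eqref{equ:growth}.

If $S_0=0$, then $\sigma=0$, and we take $\gamma_-=\|G^TUV^T\|_\infty$ and any larger $\gamma_+$. From now on $S_0\ne0$, and we use the notation introduced above.

\emph{Step 1: estimates for one column.} Fix $j$ and let $J$ be the support of column $j$ of $S_0$. Define
\[
\sigma_j=\sum_{i\in J}|N_{ij}|,\qquad\lambda_j=\sum_{i\notin J}|N_{ij}|,\qquad y_j=\Gt Ne_j,\qquad y_j'=\sum_{i\notin J}N_{ij}g_i,
\]
and
\[
\varphi_j=\|P_Uy_j'\|_2,\qquad\psi_j=\|(I-P_U)y_j'\|_2,\qquad\hat y_j=(I-P_U)y_j,\qquad\omega_j=\|\Gt_J^T\hat y_j\|_1.
\]
Lemma \ref{lem:angle} and the triangle inequality give
\begin{equation}\label{equ:c1}
c\varphi_j+b\psi_j\le\xi\lambda_j,\qquad\|P_Uy_j\|_2\le a\sigma_j+\varphi_j.
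\end{equation}
We claim that
\begin{align}
\omega_j&\ge(1-\bar a^2)\sigma_j-\eta\lambda_j-\mu\bar a\varphi_j,\label{equ:c2}\\
\|\hat y_j\|_2^2&\le\frac{\omega_j^2}{1-\bar a^2}+\psi_j^2.\label{equ:c3}
\end{align}
Both are clear if $J=\emptyset$, where $\omega_j=\sigma_j=0$. Otherwise, Lemma \ref{lem:rinp}(a),(b) gives $\|\Gt_J^Ty_j\|_1\ge\sigma_j-\eta\lambda_j$. By \eqref{equ:on}, \eqref{equ:c1} and $|J|\le\mu^2$,
\[
\|\Gt_J^TP_Uy_j\|_1\le|J|\,a\,\|P_Uy_j\|_2\le\bar a^2\sigma_j+\mu\bar a\varphi_j.
\]
Subtracting proves \eqref{equ:c2}.

For \eqref{equ:c3}, let $\hat G=(I-P_U)\Gt_J$. Since $\|P_U\Gt_J\|^2\le|J|a^2\le\bar a^2$, Lemma \ref{lem:rinp}(a) gives $\hat G^T\hat G\succeq(1-\bar a^2)I$. Let $\Pi$ be the orthogonal projection onto $\ran(\hat G)$. As $\hat G^T\hat y_j=\Gt_J^T\hat y_j$,
\[
\|\Pi\hat y_j\|_2^2=\hat y_j^T\hat G(\hat G^T\hat G)^{-1}\hat G^T\hat y_j\le\frac{\omega_j^2}{1-\bar a^2}.
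\]
Moreover, $(I-\Pi)\hat y_j=(I-\Pi)(I-P_U)y_j'$ has norm at most $\psi_j$. This proves \eqref{equ:c3}.

\emph{Step 2: summing over the columns.} Let $A\in\Omega$ be the matrix whose $j$th column equals $\sign(\Gt_J^T\hat y_j)$ on the corresponding set $J$. Put
\[
X=\Gt A/\mu,\qquad Y=\mu(I-P_U)\Gt N.
\]
Then $\|X\|\le1$ and $\langle Xe_j,Ye_j\rangle=\omega_j$. By \eqref{equ:c3}, condition \eqref{equ:keyhyp} holds with $s$ from \eqref{equ:s} and $\zeta_j=\mu b\psi_j$. Proposition \ref{pro:key} with $P=P_V$, followed by \eqref{equ:c2}, gives
\begin{align*}
C\mu\|P_{\Tc^\perp}(\Gt N)\|_*&\ge w^2\sum_j\omega_j-\mu b\sum_j\psi_j\\
&\ge(1-\bar a^2-\bar b^2)\sigma-w^2\eta\lambda-\mu\sum_j(w^2\bar a\varphi_j+b\psi_j).
\end{align*}
The columns of $UV^T$ lie in $\ran(U)$ and have norm at most $b$. So by \eqref{equ:c1},
\[
C\mu|\langle UV^T,\Gt N\rangle|\le C\mu b\sum_j\|P_Uy_j\|_2\le Cb\bar a\,\sigma+\mu\sum_jCb\,\varphi_j.
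\]
We subtract this from the previous estimate. By Lemma \ref{lem:const}(i) and \eqref{equ:cos},
\[
1-\bar a^2-\bar b^2-Cb\bar a\ge1-x^2.
\]
By Lemma \ref{lem:const}(ii) and \eqref{equ:c1},
\[
\mu\sum_j\big((Cb+w^2\bar a)\varphi_j+b\psi_j\big)\le\mu\xi\lambda=x\lambda.
\]
Therefore
\[
C\mu\Big(\|P_{\Tc^\perp}(\Gt N)\|_*-|\langle UV^T,\Gt N\rangle|\Big)\ge(1-x^2)\sigma-(w^2\eta+x)\lambda.
\]
Since $G=\sqrt{1-\delta}\,\Gt$ and $\mu_G(S_0)=\sqrt{1-\delta}\,\mu$, this is \eqref{equ:nsp} with
\begin{equation}\label{equ:gamma}
\gamma_-=\frac{(1-\delta)(w^2\eta+x)}{C\mu_G(S_0)},\qquad\gamma_+=\frac{(1-\delta)(1-x^2)}{C\mu_G(S_0)}.
\end{equation}

\emph{Step 3: the interval is nonempty.} If $L_0\ne0$, then $s\ge b>0$, so $w^2\eta<\eta$, and \eqref{equ:cond} gives $\gamma_-<\gamma_+$. If $L_0=0$, then $x=0$, and $\gamma_-<\gamma_+$ because $\eta<1$.
\end{proof}

\begin{remark}
Suppose $S_0\ne0$ and $\xi_G(L_0)\le\frac12\sqrt{1-\delta}$, that is, $\theta\le\pi/6$. Then the proof also works with $\sqrt3$ in place of $C$. Proposition \ref{pro:key} remains true for a larger constant, and (i) is immediate. Inequality (ii) is trivial for $\theta=0$, and otherwise follows from $0\le\bar a=x(c-b\cot\theta)\le c-\sqrt3\,b$. So with $\rho=\mu_G(S_0)\xi_G(L_0)<f(\delta)$, recovery holds for
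\[
\delta+\rho<\sqrt3\,\mu_G(S_0)\,\gamma<1-\delta-\frac{\rho^2}{1-\delta}.
\]
\end{remark}

\subsection{Sharpness}

When $L_0=0$, the requirement $\delta<1/2$ is a version of the cumulative coherence condition for $\ell_1$ recovery \cite{T04}. We now show that the entire curve $f$ is optimal. In the example, the columns of the mask that $S_0$ uses are correlated with the column space of $L_0$, which produces the term $x^2$ in \eqref{equ:cond}. The unused columns are long and interact with the row space, which produces the term $x$.

\begin{theorem}\label{thm:sharp}
Let $0<\delta\le1/2$ and $\rho>f(\delta)$, and let $d$ be a positive integer. There exist $G$, $L_0$ and $S_0$, with $d$ nonzero entries in every nonzero column of $S_0$, such that
\begin{itemize}
\item[(1)] $G$ has the $S_0$-$\delta$-RINP and $\mu_G(S_0)\xi_G(L_0)<\rho$;
\item[(2)] there is no $\gamma>0$ for which $(S_0,L_0)$ minimizes \eqref{equ:p} with $M_0=L_0+GS_0$.
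\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta=\delta/(1-\delta)>0$. At $x=f(\delta)/(1-\delta)$ we have $1-x-x^2=\eta$. Take $x$ slightly larger than this value, then $\tau>1$ close to $1$, and then $\varepsilon\in(0,x)$ small, so that
\begin{equation}\label{equ:choice}
0<\tau(1-x-x^2)<\eta,\qquad(1-\delta)\,\tau\,(x+\varepsilon\sqrt d)<\rho.
\end{equation}
Note that $x<x_0$, so $x^2+\varepsilon^2<1$. These numbers stay fixed. Below, $q$ is a large power of two, and $o(1)$ refers to $q\to\infty$.

\emph{Two projections.} Take a Walsh--Hadamard orthonormal basis of $\R^q$, whose vectors have entries $\pm q^{-1/2}$. Independently, put each vector in a first group with probability $x^2$, in a second group with probability $\varepsilon^2$, and in neither group otherwise. Let $P_1$ and $P_2$ be the orthogonal projections onto the spans of the two groups. Their expectations are $x^2I$ and $\varepsilon^2I$. Each of their entries is a sum of $q$ independent terms, each ranging in an interval of length $1/q$. By Hoeffding's inequality, an entry differs from its mean by more than $q^{-1/3}$ with probability at most $2\exp(-2q^{1/3})$. By a union bound, for large $q$ we can fix an outcome with
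\[
P_1P_2=0,\qquad\|P_1-x^2I\|_\infty\le q^{-1/3},\qquad\|P_2-\varepsilon^2I\|_\infty\le q^{-1/3}.
\]
The symmetric matrix $K=I-P_1-x\varepsilon^{-2}P_2$ then satisfies
\begin{equation}\label{equ:K}
P_1K=0,\qquad\|K\|_\infty=1-x-x^2+o(1),\qquad\max_j\|Ke_j\|_2\le1+x/\varepsilon+o(1).
\end{equation}

\emph{The instance.} Comparing traces shows that $\rank(P_1)>\rank(P_2)$ for large $q$. For a suitable $q'$, let $V'\subset\R^{q'}$ be spanned by the indicator vectors of $\rank(P_1)-\rank(P_2)$ disjoint sets, each of size at least $\varepsilon^{-2}$. Let $F=I_q\otimes\mathbf 1_d\in\R^{qd\times q}$, where $\mathbf 1_d$ is the all-ones column, so that $F^TF=dI$. With $m=qd$, $p=qd+q$ and $n=q+q'$, define
\[
\Gt=\begin{bmatrix}I_{qd}&\frac{\tau}{d}FK\end{bmatrix},\qquad G=\sqrt{1-\delta}\,\Gt,\qquad S_0=\begin{bmatrix}F&0\\0&0\end{bmatrix}\in\R^{p\times n}.
\]
Let $L_0$ be any matrix with column space $\ran(FP_1)$ and row space $\ran(P_2)\oplus V'$. It exists because the two spaces have the same dimension. Then
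\[
P_U=\frac1dFP_1F^T,\qquad P_V=\begin{bmatrix}P_2&0\\0&P_{V'}\end{bmatrix},\qquad\max_j\|P_Ve_j\|_2\le\varepsilon+o(1).
\]

\emph{Proof of (1).} Let $A\in\Omega(S_0)$ have upper left block $A_1$. Then $\Delta=F^TA_1/d$ is diagonal, with $\|\Delta\|_\infty\le\|A\|_\infty$, and
\[
(I-G^TG)A=\begin{bmatrix}\delta A_1&0\\-(1-\delta)\tau K\Delta&0\end{bmatrix}.
\]
For large $q$, \eqref{equ:choice} and \eqref{equ:K} give $(1-\delta)\tau\|K\|_\infty\le\delta$. Hence $G$ has the $S_0$-$\delta$-RINP.

The columns of $F$ have disjoint supports of size $d$, so $\mu_{\Gt}(S_0)=\sqrt d$. Each of the first $qd$ columns $g$ of $\Gt$ has $\|g\|_2=1$ and $\|P_Ug\|_2=x/\sqrt d+o(1)$. By \eqref{equ:K}, each remaining column has $P_Ug=0$ and $\|g\|_2\le\tau(1+x/\varepsilon)/\sqrt d+o(1)$. So \eqref{equ:inc} yields
\[
\mu_G(S_0)\xi_G(L_0)\le(1-\delta)\max\{x+\varepsilon\sqrt d,\ \tau(x+\varepsilon)\}+o(1).
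\]
By \eqref{equ:choice}, this is less than $\rho$ for large $q$.

\emph{Proof of (2).} Consider
\[
N=\begin{bmatrix}-F/d&0\\I_q/\tau&0\end{bmatrix},\qquad\text{for which}\qquad
\Gt N=-\frac1d\begin{bmatrix}FP_1&0\end{bmatrix}-\frac{x}{d\varepsilon^2}\begin{bmatrix}FP_2&0\end{bmatrix}.
\]
The first term has its columns in $\ran(U)$, and the second has its rows in $\ran(V)$. Thus $GN\in\Tc$. Since $P_1P_2=0$, we also have $P_UGNP_V=0$, and hence $\langle UV^T,GN\rangle=0$.

Suppose $(S_0,L_0)$ is a minimizer for some $\gamma>0$. Then there is a subgradient $Q$ of $\|\cdot\|_*$ at $L_0$ such that $G^TQ$ is a subgradient of $\gamma\|\cdot\|_1$ at $S_0$. The first property gives $\langle Q,GN\rangle=\langle UV^T,GN\rangle=0$. By the second, $G^TQ$ equals $\gamma$ on the support of $S_0$ and $\|G^TQ\|_\infty\le\gamma$. Therefore
\[
0=\langle G^TQ,N\rangle\le-\gamma q+\gamma q/\tau<0,
\]
a contradiction.
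\end{proof}

Since $f(1/2)=0$ and \eqref{equ:rinp} becomes weaker as $\delta$ grows, no positive bound on $\mu_G(S_0)\xi_G(L_0)$ is sufficient for any $\delta\ge1/2$. Taking $d$ large shows that the threshold does not improve if $\xi_G(L_0)$ is also assumed to be small.

\section{Consequences for low rank and sparse matrices}

\subsection{Scaled and preconditioned masks}\label{sec:scaled}

\begin{corollary}\label{cor:scaled}
Let $M_0=L_0+HS_0$, and let $D$ be an invertible diagonal matrix. Suppose $G=HD$ has the $S_0$-$\delta$-RINP with $0<\delta<1/2$ and satisfies \eqref{equ:main}. Then for an open interval of $\gamma$, the pair $(S_0,L_0)$ is the unique solution of
\begin{equation}\label{equ:pw}
\min_{S,L}\ \gamma\|D^{-1}S\|_1+\|L\|_*\quad\text{subject to }L+HS=M_0.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to $M_0=L_0+G(D^{-1}S_0)$, noting that $\Omega(D^{-1}S_0)=\Omega(S_0)$.
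\end{proof}

\begin{remark}
Theorem 2.7 of \cite{CW25} allows such a scaling and is phrased for the unweighted program \eqref{equ:p}. Its certificate is built for $G$, however, so its proof applies to \eqref{equ:pw}. The weights cannot be dropped in general. Take $H=[1\ \ 2]$, $D=\mathrm{diag}(1,1/8)$, $S_0=(1,0)^T$ and $L_0=0$. Then $\delta=1/4$ and $\xi_G(L_0)=0$, but $S=(0,1/2)^T$, $L=0$ has a smaller objective in \eqref{equ:p}. If $D$ is a multiple of the identity, the two programs agree up to the choice of $\gamma$.
\end{remark}

Theorem \ref{thm:main} also applies after preconditioning. Let $H=U_H\Sigma_HV_H^T$ be a reduced SVD. Chen and Deen \cite{CD25} multiply \eqref{equ:r} by $U_H\Sigma_H^{-1}U_H^T$, which gives a problem of the same form with mask $U_HV_H^T$. Applying Theorem \ref{thm:main} to that problem replaces the bounds $1/3$ and $(1-3\delta)/6$ in \cite[Theorem 3.4]{CD25} by $1/2$ and $f(\delta)$.

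\subsection{Incoherence condition}

Let $d(S_0)$ be the largest number of nonzero entries in a row or column of $S_0$. Every $A\in\Omega(S_0)$ satisfies $\|A\|\le d(S_0)\|A\|_\infty$ \cite[Proposition 3]{C11}, so $\mu_G(S_0)\le\|G\|d(S_0)$. Together with \eqref{equ:inc}, this gives a condition that is easy to evaluate.

\begin{corollary}\label{cor:inc}
Suppose $G$ has the $S_0$-$\delta$-RINP with $0<\delta<1/2$. The conclusions of Theorem \ref{thm:main} hold if
\[
\|G\|\,d(S_0)\,\inc(L_0,G)\le f(\delta),
\]
and in particular if the left side is at most $x_0(1-2\delta)$.
\end{corollary}
\begin{proof}
For the last claim, note that $\rho=x_0(1-2\delta)$ satisfies $\rho+\rho^2/(1-\delta)\le(x_0+x_0^2)(1-2\delta)=1-2\delta$. Hence $\rho\le f(\delta)$.
\end{proof}

\begin{example}
The blurring mask in \cite{CW25} is an $m\times m$ matrix with $H^TH=I-vv^T$, where $v$ has entries $\pm m^{-1/2}$. It has norm $1$ and satisfies \eqref{equ:rinp} with $\delta=d(S_0)/m$. Corollary \ref{cor:inc} gives exact recovery when
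\[
d(S_0)\Big(1.62\,\inc(L_0,H)+\frac2m\Big)<1,
\]
whereas the same estimates in \eqref{equ:old} require $d(S_0)\big(6\,\inc(L_0,H)+3/m\big)<1$.
\end{example}

\subsection{Approximately low rank and sparse matrices}

In the next result, $E$ may represent measurement noise as well as a departure from low rank, and $E'$ represents a departure from sparsity. For $H=I$, bounds of this kind were obtained under other conditions in \cite{HKZ11}.

\begin{corollary}\label{cor:noise}
Assume the hypotheses of Theorem \ref{thm:main} and let $\gamma\in(\gamma_-,\gamma_+)$. For arbitrary $E$ and $E'$, let $(\hat S,\hat L)$ minimize \eqref{equ:p} with $H=G$ and data $(L_0+E)+G(S_0+E')$. Then
\[
\|\hat S-(S_0+E')\|_1\le\frac{2\big(\|E\|_*+\gamma\|E'\|_1\big)}{\min\{\gamma-\gamma_-,\gamma_+-\gamma\}},
\]
and $\|\hat L-(L_0+E)\|_*$ is at most $\max_i\|Ge_i\|_2$ times this bound.
\end{corollary}
\begin{proof}
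Let $\mathcal N(S,L)=\gamma\|S\|_1+\|L\|_*$, which is a norm. By the triangle inequality and the optimality of $(\hat S,\hat L)$,
\[
\mathcal N(\hat S-E',\hat L-E)\le\mathcal N(S_0+E',L_0+E)+\mathcal N(E',E)\le\mathcal N(S_0,L_0)+2\mathcal N(E',E).
\]
The pair $(\hat S-E',\hat L-E)$ is feasible for the data $M_0$, so \eqref{equ:growth} gives the first bound. The second follows from $\hat L-L_0-E=-G(\hat S-S_0-E')$ and $\|Ge_ie_j^T\|_*=\|Ge_i\|_2$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
The left side of \eqref{equ:scalar} is
\[
\Phi(t)=(1-s^2)\Big(1-\frac{(1-t)^2}{2}\Big)+1.4s^2(1-t^2).
\]
For $t\ge1$ we have $\Phi(t)\le1-s^2+s^2(1-t^2)=1-s^2t^2$. This proves the lemma when $st\ge1$. Assume from now on that $st<1$, and put $\zeta_1=\sqrt{1-s^2t^2}$.

We first show that
\begin{equation}\label{equ:z1}
\Phi(t)\le\zeta_1.
\end{equation}
For $t\ge1$ this follows from $\Phi(t)\le\zeta_1^2$. For fixed $t\in[0,1]$, the difference $\zeta_1-\Phi(t)$ is concave as a function of $s^2$, so it is enough to check $s^2=0$ and $s^2=0.382$. The first case is clear. In the second, concavity in $t^2$ and $\sqrt{0.618}>0.786$ give $\zeta_1\ge1-0.214t^2$, while $\Phi(t)=0.618t+0.8438(1-t^2)$. Hence
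\[
\zeta_1-\Phi(t)\ge0.1562-0.618t+0.6298t^2>0,
\]
because $0.618^2<0.39<4\cdot0.1562\cdot0.6298$. This proves \eqref{equ:z1}, and with it the lemma for $\zeta\ge\zeta_1$.

For admissible $\zeta\le\zeta_1$, the right side of \eqref{equ:scalar} equals
\[
\Psi(\zeta)=\zeta+C_1c\Big(c-\sqrt{\zeta^2+s^2t^2-b^2}\Big),
\]
and $\Psi(\zeta_1)=\zeta_1\ge\Phi(t)$.

If $st<b$, the square root has derivative at least $1$ in $\zeta$. Also $C_1c\ge1.304\cdot0.786>1$. So $\Psi$ is decreasing, and $\Psi(\zeta)\ge\Psi(\zeta_1)\ge\Phi(t)$.

If $st\ge b$, then $\Psi$ is concave on $[0,\zeta_1]$, and it remains to check $\zeta=0$. Let $u=c-\sqrt{s^2t^2-b^2}\ge0$. Then $s^2(1-t^2)=2cu-u^2-w^2$, so
\begin{align*}
\Phi(t)\le w^2+1.4s^2(1-t^2)&=2.8cu-(1.4u^2+0.4w^2)\\
&\le\big(2.8c-2\sqrt{0.56}\,w\big)u\le C_1cu=\Psi(0),
\end{align*}
where we used $2\sqrt{0.56}>1.496$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:const}]
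We use the following consequences of $\mu\ge1$ and $b\le s\le x\le x_0$:
\begin{equation}\label{equ:facts}
w_0\le w\le c,\qquad\mu\cos\theta=\sqrt{\mu^2-x^2}\ge w_0,\qquad0\le\bar a=xc-b\mu\cos\theta\le x_0c-w_0b.
\end{equation}

Suppose first that $c\le1-s^2/2$. Then $C=1/c\le1/w_0<2w_0$, which gives (i). By \eqref{equ:facts} we have $0\le\bar a\le x_0(c-b/w_0)$, so $\bar a\le c-b/w_0\le c-Cb$. This gives (ii).

For the rest of the proof, $c>1-s^2/2$ and $C=2.8-1.496\,w/c$.

\emph{Proof of (i).} If $\mu^2\ge1.1$, then $2\mu\cos\theta\ge2\sqrt{0.718}>1.624\ge C$. If $\mu^2<1.1$, then $s^2=\mu^2b^2/(1-\bar a^2)\le1.8b^2$, because $1-\bar a^2\ge0.618$. Hence
\[
\frac{w^2}{c^2}\ge\frac{1-s^2}{1-s^2/1.8}\ge\frac{0.618}{0.788}>0.88^2,
\]
and so $C<1.49<2w_0\le2\mu\cos\theta$.

\emph{Proof of (ii).} We have $c>0.809$, so $b<0.588$. By \eqref{equ:s}, \eqref{equ:cos} and \eqref{equ:facts},
\[
w^2\ge1-\bar a^2-\bar b^2=1-x^2+2\bar ab\mu\cos\theta\ge w_0^2+2w_0\bar ab.
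\]
As $w+w_0\le2c$, it follows that $w\ge w_0(1+\bar ab/c)$. Using $1.496w_0>1.176$ and $w^2\le c^2$, we obtain
\[
c-Cb-w^2\bar a\ge h(b)-\bar a\,k(b),
\]
where, with $c=\sqrt{1-b^2}$,
\[
h(b)=c-2.8b+1.176\,\frac bc,\qquad k(b)=c^2-1.176\,\frac{b^2}{c^2}.
\]
Let $\ell(b)=x_0c-w_0b$, so that $\bar a\le\ell(b)$. On $[0,0.588]$, the functions $k$ and $\ell$ are decreasing, and they are positive since both exceed $0.03$ at the right endpoint. It therefore suffices to show that $h\ge\ell k$ on this interval.

The function $h$ is decreasing there, since $h'\le-2.8+1.176/c^3<0$ for $c\ge0.808$. On $[0,0.5]$, the function $h-\ell$ is also decreasing, since $(h-\ell)'\le-2.01+1.176/c^3<0$ for $c\ge0.866$. Direct evaluation gives
\begin{center}
\begin{tabular}{c|ccc}
$b$ & $h(b)$ & $\ell(b)$ & $k(b)$\\\hline
$0.5$ & $>0.144$ & $<0.143$ & $=0.358$\\
$0.56$ & $>0.055$ & $<0.072$ & $<0.150$\\
$0.588$ & $>0.017$ & &
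\end{tabular}
\end{center}
On $[0,0.5]$ we get $h>\ell\ge\ell k$, as $k\le1$. On $[0.5,0.56]$ we get $\ell k<0.143\cdot0.358<0.055<h$. On $[0.56,0.588]$ we get $\ell k<0.072\cdot0.150<0.017<h$. This proves (ii).
\end{proof}

\end{document}
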